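# Stable nonlinear recurrences are deep SSMs: length independent approximation and generalization without a stability margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep State-Space Models (SSMs) alternate stable linear recurrences with pointwise neural networks. We show that they can replace every stable *nonlinear* recurrence at a cost independent of the sequence length. Stability means bounded incremental gain with some quadratic storage function. No contraction rate is assumed, so the memory may be as long as the sequence. Every such system with $n$ states is approximated to root-mean-square accuracy $\varepsilon$, uniformly over bounded inputs, by a deep SSM with $n$ states per layer and depth $(m/\varepsilon)^{O(n)}$, where $m$ is the total dimension. We deduce that the whole nonparametric class satisfies a PAC bound of order $N^{-1/(d+O(n^2))}$ at every length, for $N$ sequences of $d$-dimensional tokens. No rate faster than $N^{-1/(d+n)}$ is possible, and length independent learning fails if the stability inequality is relaxed by any fixed factor.

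## 1 Introduction

Architectures such as S4, S5 and LRU process long sequences with stable linear time-invariant (LTI) systems, interleaved with networks that act on one time step at a time. Rácz, Petreczky and Daróczy (2024) asked why stability matters for these models. They proved a PAC bound, expressed through system norms, in which the length $T$ does not appear.

Their bound assumes inputs of bounded total energy, so it grows like $\sqrt T$ for tokens of unit size. It also needs the recurrences to be linear. For general nonlinear recurrences, the length independent guarantees known to us assume a common rate of forgetting. They deteriorate as this rate tends to zero, which is the regime of long-range tasks. We therefore ask:

> *Does stability alone, with no limit on memory, make the sequence length irrelevant?*

For finite state dimension and time-averaged errors, the answer is yes. We make three contributions.

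**Deep SSMs replace stable recurrences.** Every stable nonlinear recurrence is close to a deep SSM whose size depends only on the dimensions and the accuracy.

**PAC bound for all stable recurrences.** We bound the generalization gap over the entire class. The bound does not depend on the length, the memory, or the number or size of the parameters.

**Limits.** A curse of dimension is unavoidable for this class, and the stability condition admits no multiplicative slack.

**Outline of the paper.** Section 2 reviews earlier work and Section 3 states the result informally. Section 4 contains the definitions, Section 5 the theorems, and Section 6 the lower bounds. Complete proofs of the results in Section 5 are in the Appendix.

## 2 Related work

**PAC bounds for SSMs and RNNs.** Rácz et al. (2024) treat LTI layers combined with norm-bounded networks. Honarpisheh et al. (2025) allow bounded tokens and treat one selective block. Their bound is length independent under a stability margin and depends on that margin. The length independent RNN bounds of Chen et al. (2020) also require a margin. Humphries and Midgley (2026) remove the margin from a perturbation bound for a Mamba cell. Each of these results concerns a particular architecture.

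**Approximation of systems with memory.** Approximation over long horizons traditionally rests on fading memory (Boyd and Chua, 1985). Miller and Hardt (2019) and Hanson and Raginsky (2019) replace stable recurrences by models whose window grows with the memory. Pan et al. (2024) determine the entropy growth of classes with a prescribed forgetting rate. Wang and Xue (2023) prove universality of deep SSMs, and Song (2026) finds the state dimension needed for algebraically decaying linear memory. Our size bound is uniform over all forgetting rates.

**Parallel evaluation of RNNs.** Lim et al. (2024) evaluate nonlinear recurrences by repeated linear scans. Under contractivity, Gonzalez (2026) interprets this as a stack of $O(\log T)$ input-dependent linear layers. Our layers are time-invariant and their number is independent of $T$, but we approximate only the output, in mean square.

**Incremental dissipativity.** Our notion of stability is standard in control theory (Verhoek et al., 2023). It is enforced by construction in Lipschitz recurrent equilibrium networks (Revay et al., 2024).

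## 3 Informal statement of the result

**Learning problem.** We observe $N$ independent pairs $S=\{(u^i,z^i)\}$ from a distribution $\mathcal D$. Each $u^i$ is a sequence of length $T$ and each $z^i$ is a label. A model $f$ maps input sequences to output sequences. Its true and empirical losses are
$$\mathcal L(f)=\mathbb E\,\ell(f(u),z),\qquad \mathcal L^S_{emp}(f)=\frac1N\sum_{i=1}^N\ell(f(u^i),z^i).$$

**Model class.** We consider recurrences
$$(x_{t+1},y_t)=\Phi(x_t,u_t),\qquad x_1=0,\tag{1}$$
with $n$ states and $d$ inputs. We call (1) stable if $\Phi(0,0)=0$ and $\Phi$ is 1-Lipschitz in some linear coordinates on the state space.

**Theorem 3.1 (Informal theorem).** *Every stable recurrence is approximated to any given accuracy by a deep SSM whose size is independent of $T$. With high probability, all stable recurrences of given dimensions simultaneously have generalization gap $O(N^{-1/(d+O(n^2))})$, uniformly in $T$.*

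In particular, the excess loss of an empirical risk minimizer is at most twice this gap.

## 4 Formal problem setup

**Notation.** The state, input and output dimensions are $n,d,q\ge1$. We put
$$m=2n+d+q,\qquad M=2m^2,\qquad \nu=16n+21.$$
The Euclidean norm is $|\cdot|$. For a sequence of length $T$ we write $\|y\|^2=\frac1T\sum_t|y_t|^2$. For an $N$-tuple of sequences, $\|\cdot\|^2$ is also averaged over the tuple. An input is *admissible* if all its tokens lie in the unit ball $B_d$. The letters $C,c$ denote positive absolute constants that may change from line to line.

### 4.1 Stable recurrences and deep SSMs

**Definition 4.1.** Let $0\in X\subseteq\mathbb R^n$, and let $\Phi:X\times B_d\to X\times\mathbb R^q$ satisfy $\Phi(0,0)=0$. The recurrence (1) is *stable with gain $\gamma$* if there is a positive definite $P$ such that any two evaluations $(x^+,y)=\Phi(x,u)$ satisfy
$$|P^{1/2}\Delta x^+|^2+|\Delta y|^2\le|P^{1/2}\Delta x|^2+\gamma^2|\Delta u|^2.\tag{2}$$
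Here $\Delta$ denotes the difference between the two evaluations.

The matrix $P$ may depend on the model, and we do not bound its eigenvalues.

By the bounded real lemma, an LTI system with a Schur state matrix satisfies (2) for every $\gamma$ above its $H_\infty$ norm. In a cascade the gains multiply, with $P=\operatorname{diag}(\gamma_2^2P_1,P_2)$. Thus (2) covers stacks of stable LTI systems and Lipschitz networks of any width that vanish at zero, with $n$ the total number of states.

**Remark 4.2 (Selective SSMs).** Consider the gated cell
$$x^+=(1-\lambda(u))x+\lambda(u)v(u),\qquad y=x,\qquad X=[-1,1].$$
Suppose that $v$ is 1-Lipschitz with $v(0)=0$, that $0<\lambda\le1$, and that $\log\lambda$ is $R$-Lipschitz. Put $\lambda_0=\min\lambda$ and $\gamma=e^{2R}(1+2R)$. Since $\max\lambda\le e^{2R}\lambda_0$,
$$|\Delta x^+|\le(1-\lambda_0)|\Delta x|+\lambda_0\gamma|\Delta u|.$$
Convexity of the square gives (2) with $P=1/\lambda_0$. The gain does not depend on the memory $1/\lambda_0$.

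**Definition 4.3.** For an orthogonal $m\times m$ matrix $U$, let $G_U:(u,b)\mapsto(y,a)$ be the LTI system
$$(x_{t+1},y_t,a_t)=U(x_t,u_t,b_t),\qquad x_1=0,$$
where $a_t\in\mathbb R^{n+d}$ and $b_t\in\mathbb R^{n+q}$. The *deep SSM* of depth $K$ with pointwise nonlinearity $g$ computes
$$a^{(0)}=0,\qquad (y^{(j)},a^{(j)})=G_U\big(u,g(a^{(j-1)})\big),\quad j=1,\dots,K,\tag{3}$$
and returns $y^{(K)}$.

The layers share their weights, and the input reaches each layer through a skip connection. Orthogonality gives, on every horizon,
$$\|y\|^2+\|a\|^2\le\|u\|^2+\|b\|^2.\tag{4}$$
Hence $G_U$ has $H_\infty$ norm at most 1, and its minimal realization has a Schur state matrix.

### 4.2 Assumptions

**Assumption 4.4.**

1. **Stability.** $\mathcal F$ is the set of input-output maps of all recurrences of dimensions $(n,d,q)$ that are stable with gain 1.
2. **Bounded tokens.** Inputs are admissible.
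3. **Lipschitz loss.** The loss is measurable, takes values in $[0,1]$, and satisfies $|\ell(y,z)-\ell(y',z)|\le\|y-y'\|$.

The third condition covers Lipschitz losses of the mean-pooled output and averages of per-token losses. For gain $\gamma\ge1$, divide the outputs by $\gamma$. This multiplies the approximation error and the first term of the PAC bound by $\gamma$.

## 5 Main results

Fix $T$ and a model in $\mathcal F$. In the coordinates $P^{1/2}x$, the map $\Phi$ is 1-Lipschitz, and Kirszbraun's theorem extends it to $\mathbb R^{n+d}$. Multiplying it by a constant slightly below 1 changes the first $T$ outputs arbitrarily little, uniformly on the compact set of admissible inputs.

In Lemmas 5.2–5.5 we therefore assume that $\Phi$ is a strict contraction on $\mathbb R^{n+d}$ with $\Phi(0)=0$. None of the bounds depends on its contraction rate.

For $p=(x,u,x^+,y)\in\mathbb R^m$, define
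$$Q(p)=|x|^2+|u|^2-|x^+|^2-|y|^2.$$
The graph $\Gamma$ of $\Phi$ contains $0$, and $Q(p-p')\ge0$ for all $p,p'\in\Gamma$.

**Definition 5.1 (Scattering frame).** A *frame* is a linear isomorphism $p\mapsto(a,b)\in\mathbb R^{n+d}\times\mathbb R^{n+q}$ such that $Q(p)=|a|^2-|b|^2$.

**Frames in the literature.** Such coordinates are classical (Minty, 1962; Zames, 1966) and underlie wave digital filters (Fettweis, 1986). Alternating between the linear and static parts of a feedback system is also known; see Chaffey and Sepulchre (2024). What is new here is a choice of frame for which the number of alternations is bounded uniformly over all stable systems and all lengths.

**Lemma 5.2 (Feedback form).** *For every frame there is an orthogonal $U$ with $(x^+,y,a)=U(x,u,b)$ for all $p$. Moreover, $\Gamma=\{b=\psi(a)\}$ for a strict contraction $\psi$ with $\psi(0)=0$.*

For $0\le\eta<1$, define the *damped system*
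$$(y^\eta,a^\eta)=G_U(u,b^\eta),\qquad b^\eta_t=(1-\eta)\psi(a^\eta_t).\tag{5}$$
By (4) and Banach's fixed point theorem, it has a unique solution on every horizon, and these solutions are consistent under restriction. The original output is $y^0$.

For $\eta>0$, the iteration (3) with $g=(1-\eta)\psi$ converges to (5) at rate $1-\eta$. The difficulty is that $y^\eta$ need not be close to $y^0$. In the obvious frame $a=(x,u)$, $b=(x^+,y)$, damping erases all memory beyond about $1/\eta$ steps. The next three lemmas give a frame in which damping is harmless.

**Lemma 5.3 (Balanced frame).** *There is a frame such that, for every admissible input of length $2T$ and every $0<\eta\le1/(4M^2)$,*
$$\frac1{2T}\sum_{t=1}^{2T}|a^\eta_t|\le4M.$$

We use this frame from now on. A first moment bound still allows rare, very large values of $a^\eta_t$. We control them by showing that, with finitely many states, large values must recur.

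**Lemma 5.4 (Tail bound).** *For every admissible input of length $T$, every $0<\eta\le1/(4M^2)$ and every $\Lambda\ge20M$,*
$$\eta\,\big\|(|a^\eta|-\Lambda^{8n+10})_+\big\|^2\le 900M/\Lambda .$$

**Lemma 5.5 (Damping).** *For every admissible input of length $T$ and every $0<\eta\le(20M)^{-\nu}$,*
$$\|y^\eta-y^0\|\le100\,\nu\sqrt M\,\eta^{1/(2\nu)}.$$

The systems $G_U$ may have poles arbitrarily near the unit circle. Nevertheless, their responses to a fixed sample have small covers.

**Lemma 5.6 (Covering an LTI layer).** *Let $v$ be any $N$-tuple of input sequences $(u,b)$, and let $0<\theta\le1$. The set $\{G_Uv:U\text{ orthogonal}\}$ has a $\theta\|v\|$-net whose size has logarithm at most $Cnm^2\log(m/\theta)$.*

**Theorem 5.7 (Main: approximation).** *Let $f\in\mathcal F$, $T\ge1$ and $0<\varepsilon\le1$. There is a deep SSM (3) of depth $K\le(m/\varepsilon)^{Cn}$ such that*
$$\|y^{(K)}-f(u)\|\le\varepsilon$$
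*for every admissible input $u$ of length $T$. Its nonlinearity is a ReLU network with at most $(m/\varepsilon)^{Cn^2(n+d)}$ units.*

**Theorem 5.8 (Main: generalization).** *Let Assumption 4.4 hold, and let $T,N\ge1$ and $0<\varepsilon\le1$. For any admissible $u^1,\dots,u^N$, the set $\{(f(u^i))_{i\le N}:f\in\mathcal F\}$ is covered by $\mathcal N(\varepsilon)$ balls of radius $\varepsilon$, where*
$$\log\mathcal N(\varepsilon)\le(9/\varepsilon)^d\,(m/\varepsilon)^{Cn^2}.\tag{6}$$
*Consequently, for every $\mathcal D$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\sup_{f\in\mathcal F}\big|\mathcal L(f)-\mathcal L^S_{emp}(f)\big|\le20\,m\,N^{-1/(d+Cn^2)}+\sqrt{\frac{\log(2/\delta)}{2N}}.\tag{7}$$

*Sketch of the proofs.* Lemma 5.5 lets us replace $f$ by the damped system with $\eta=(\varepsilon/m)^{O(n)}$. Unrolling it for $O(\eta^{-1}\log\eta^{-1})$ layers gives Theorem 5.7. For (6), we describe the nonlinearity by finitely many points of its graph and apply Lemma 5.6 to each layer in turn.

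**Discussion and interpretation.** The theorems give stability two roles. It makes linear recurrence sufficient, since nonlinear feedback can be traded for a bounded amount of depth. It also controls capacity, with no further restriction on the transition map.

Neither role requires forgetting. The time scales of the target are stored in the single matrix $U$, whose entries may depend on $T$ but whose size does not.

Unlike the bound of Rácz et al. (2024), (7) allows inputs of energy $T$ and arbitrary stable nonlinear feedback. In return it depends on the state dimension, which the next section shows to be necessary. The constants are large, and we do not propose (7) as a numerical certificate.

## 6 Examples showing the limits of the result

Let $q=1$ and $\ell(y,z)=\min\{1,|\frac1T\sum_ty_t-z|\}$. Both examples use a standard argument. Take the uniform distribution on $2N$ distinct inputs with labels $\sigma_i\beta$, where $0<\beta\le1/2$ and the $\sigma_i$ are independent random signs. A test input is absent from the sample with probability at least $1/2$. Hence every learner has expected loss at least $\beta/2$ for some choice of signs.

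**Proposition 6.1.** *Let $T\ge n+1$. For every $N$ and every learner, there is a distribution on which some $f\in\mathcal F$ has zero loss and the learner has expected loss at least $c\,m^{-2}N^{-1/(n+d)}$.*

*Proof.* Let the state store the first coordinates of the last $n$ tokens, newest first. With $P=\operatorname{diag}(n,\dots,1)/(n+1)$,
$$|P^{1/2}\Delta x^+|^2-|P^{1/2}\Delta x|^2\le\frac{n|\Delta u|^2-|\Delta x|^2}{n+1}.$$
So the output $y=h(x,u)/\sqrt{n+1}$ gives a model in $\mathcal F$ whenever $h$ is 1-Lipschitz and $h(0)=0$.

Put $r=d^{-1/2}$ and $s=\frac r4(2N)^{-1/(n+d)}$. Choose $2N$ grid points $\zeta_i=(\xi_i,v_i)$ in $[r/2,r]^n\times[-r,-r/2]^d$ at mutual distances at least $2s$. Set
$$h(\zeta)=\sum_i\sigma_i(s-|\zeta-\zeta_i|)_+ .$$
This function is 1-Lipschitz and vanishes when the current token has a nonnegative first coordinate.

Let input $i$ repeat the block $\xi_{i,n}e_1,\dots,\xi_{i,1}e_1,v_i$. The output is $\sigma_is/\sqrt{n+1}$ at multiples of $n+1$ and zero elsewhere. Its mean is $\sigma_i\beta$, for a common $\beta\ge s/(2(n+1)^{3/2})$. ∎

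**Proposition 6.2.** *Fix $\theta>0$ and $n=d=q=1$. Consider the recurrences with an exponentially stable linear state equation for which $|\Phi(\zeta)|\le|\zeta|$ for all $\zeta$ and $\Phi$ is $(1+\theta)$-Lipschitz. For every $N$ and all sufficiently large $T$, every learner has expected excess loss at least $1/8$ over this class on some distribution.*

*Proof.* Take $x^+=(1-1/\tau)x+u/\sqrt\tau$ and $y=h(x)$, where $\tau\ge\max\{2,16N^2/\theta^2\}$. For the constant input $c_i=\frac12+\frac i{4N}$, $1\le i\le2N$, the state converges to $c_i\sqrt\tau$.

Let $h$ interpolate linearly between $h(0)=0$ and the values $h(c_i\sqrt\tau)=\sigma_i/2$, and let it be constant beyond the extreme nodes. Then $h$ is $\theta$-Lipschitz and $|h(x)|\le|x|/\sqrt\tau$. Convexity gives $|x^+|^2\le(1-1/\tau)x^2+u^2$, so the model belongs to the class.

For large $T$, its loss on the labels $\sigma_i/2$ is at most $1/8$ for every choice of signs. The learner's expected loss is at least $1/4$ for some choice. ∎

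## 7 Conclusions

Stability and a finite state dimension remove the sequence length from both approximation by deep SSMs and generalization. No bound on memory is needed.

We have not determined the exact statistical exponent, which lies between $d+n$ and $d+O(n^2)$. We also do not know whether depth polynomial in $m/\varepsilon$ suffices, or whether the results extend to non-quadratic storage functions. Our errors are averaged over time, so the theorems do not cover a readout from the last token alone.

## Appendix A. Standard results

- **Kirszbraun.** A Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant.
- **John.** For a symmetric convex body $Z\subset\mathbb R^m$ there are linear coordinates in which $m^{-1/2}B_m\subseteq Z\subseteq B_m$.
- **Auerbach.** A finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm 1.
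- **Volume bound.** In an $r$-dimensional normed space, a ball of radius $R$ contains at most $(1+2R/s)^r$ points at mutual distances at least $s$. It therefore contains an $s$-net of at most that size.
- **Vitali.** A finite family of intervals has a disjoint subfamily whose concentric triples cover the union of the family.
- **VC classes.** The positivity sets of a $V$-dimensional vector space of functions have VC dimension at most $V$. If the subgraphs of a class of $[-1,1]$-valued functions have VC dimension at most $V$, then for every probability measure $\mu$ and $0<\theta\le1$, its $\theta$-covering number in $L_2(\mu)$ has logarithm at most $CV\log(2/\theta)$ (van der Vaart and Wellner, 1996, §2.6).
- **Covering implies generalization.** Suppose that, on every sample of size $N$, a class of $[0,1]$-valued losses has an $\varepsilon$-cover in empirical $L_1$ by $\mathcal N$ vectors in $[0,1]^N$. Then, with probability at least $1-\delta$, all true and empirical losses differ by at most
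$$2\varepsilon+2\sqrt{2\log\mathcal N/N}+\sqrt{\log(2/\delta)/(2N)}.\tag{8}$$
This combines the Rademacher bound with Massart's lemma (Mohri et al., 2018, Chapter 3).

For fixed $T$, the class $\mathcal F$ consists of continuous maps on a compact set. It is separable in the uniform norm, so the supremum in (7) is measurable.

## Appendix B. Proofs

We write $Q(p,p')$ for the symmetric bilinear form of $Q$. Any sequence of the form $p_t=(x_t,u_t,x_{t+1},y_t)$ satisfies
$$\sum_{t=s}^{\tau}\big(Q(p_t)+|y_t|^2-|u_t|^2\big)=|x_s|^2-|x_{\tau+1}|^2.\tag{9}$$

### Proof of Lemma 5.2

In any frame,
$$|x|^2+|u|^2+|b|^2=|x^+|^2+|y|^2+|a|^2.$$
So the linear map $p\mapsto(x,u,b)\in\mathbb R^m$ is injective, hence bijective, and the induced map $U:(x,u,b)\mapsto(x^+,y,a)$ is orthogonal. In particular, along any run of $G_U$, the point $(x_t,u_t,x_{t+1},y_t)$ has frame coordinates $(a_t,b_t)$.

Since $\Phi$ is a strict contraction, there is $\kappa\in(0,1)$, depending on $\Phi$ and the frame, with $Q(p-p')\ge\kappa|a-a'|^2$ on $\Gamma$. Thus $b$ is a $\sqrt{1-\kappa}$-Lipschitz function of $a$ on $\Gamma$. Extend this function to $\psi$ by Kirszbraun's theorem.

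If $p$ lies on the graph of $\psi$, take $p'\in\Gamma$ with the same $(x,u)$. Then $Q(p-p')\ge0$ forces $p=p'$. ∎

### Proof of Lemma 5.3

**Step 1: choice of the frame.** Define the norm
$$[p]=\max\{T^{-1/2}|x|,\ T^{-1/2}|x^+|,\ T^{1/2}|x^+-x|,\ |u|,\ |y|\}.$$
The identity
$$\langle x,x'\rangle-\langle x^+,x'^+\rangle=\langle x-x^+,x'\rangle+\langle x^+,x'-x'^+\rangle$$
gives $|Q(p,p')|\le4[p][p']$.

For $p,p'\in\Gamma$, the numbers $Q(p)$, $Q(p')$ and $Q(p-p')$ are nonnegative. By polarization,
$$|Q(p,p')|\le\tfrac12\big(Q(p)+Q(p')+Q(p-p')\big)=Q(p)+Q(p')-Q(p,p').$$
Let $\mathcal M$ be the set of finitely supported probability measures on $\Gamma$ with $\mathbb EQ(p)\le1$ and $[\mathbb Ep]\le1$. If $p,p'$ are independent with laws in $\mathcal M$, then
$$\mathbb E|Q(p,p')|\le2-Q(\mathbb Ep,\mathbb Ep')\le6.$$

Consider the symmetric set
$$Z_0=\{\mathbb E_\mu[\chi(p)p]:\ \mu\in\mathcal M,\ \chi:\Gamma\to[-1,1]\}.$$
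It is bounded, because $Q(p)$ dominates a positive multiple of $|p|^2$ on $\Gamma$. Also $|Q(v,v')|\le6$ for $v,v'\in Z_0$. Let $Z$ be the closed convex hull of $Z_0$ and a ball about the origin so small that this inequality still holds on $Z\times Z$.

Choose John coordinates $v_1,\dots,v_m$ for $Z$, rotated so that $Q=\sum_i\lambda_iv_i^2$. The inclusion $m^{-1/2}B_m\subseteq Z$ gives $|\lambda_i|\le6m$. The inclusion $Z\subseteq B_m$, applied with $\chi=\operatorname{sign}v_i$, gives $\mathbb E_\mu|v_i(p)|\le1$ for $\mu\in\mathcal M$.

By Sylvester's law of inertia,
$$a=(\sqrt{\lambda_i}\,v_i)_{\lambda_i>0},\qquad b=(\sqrt{-\lambda_i}\,v_i)_{\lambda_i<0}$$
is a frame. In this frame $\mathbb E_\mu|a|\le m\sqrt{6m}\le M$ for all $\mu\in\mathcal M$. Mixing with the point mass at $0\in\Gamma$ shows that every finitely supported probability measure on $\Gamma$ satisfies
$$\mathbb E|a|\le M\max\{1,\ \mathbb EQ(p),\ [\mathbb Ep]\}.\tag{10}$$

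**Step 2: damping towards the mean.** The trajectory of (5) does not lie on $\Gamma$, so we first study a variant to which (10) applies. In this step, bars and norms are averages over $1\le t\le2T$. Solve
$$(y,a)=G_U(u,b),\qquad b_t=(1-\eta)\psi(a_t)+\eta\beta,\qquad\beta=\overline{\psi(a)}.$$
Averaging is an orthogonal projection, so $a\mapsto b$ is a strict contraction and a solution exists. Let $p_t$ be its trajectory, and put $s^2=1+\eta|\beta|^2$.

Convexity gives $|b_t|^2\le|a_t|^2+\eta|\beta|^2$. By (9),
$$|x_{\tau+1}|^2+\sum_{t\le\tau}|y_t|^2\le\tau s^2\qquad(\tau\le2T).$$
The mean of $x_{t+1}-x_t$ is $x_{2T+1}/(2T)$, so $[\bar p]\le\sqrt2\,s$. Identity (9) also gives $\overline{Q(p)}\le1$.

The points $\tilde p_t$ with frame coordinates $(a_t,\psi(a_t))$ lie on $\Gamma$ and have mean $\bar p$. Since $\|b\|\le\|\psi(a)\|$, they satisfy $\overline{Q(\tilde p)}\le\overline{Q(p)}\le1$. Now (10) yields
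$$|\beta|\le\overline{|a|}\le\sqrt2\,Ms.$$
Therefore $s^2\le1+2\eta M^2s^2\le1+s^2/2$. It follows that $s^2\le2$ and $|\beta|\le\overline{|a|}\le2M$.

Finally, (4) gives $\|a-a^\eta\|\le(1-\eta)\|a-a^\eta\|+\eta|\beta|$. Thus $\|a-a^\eta\|\le2M$, and $\overline{|a^\eta|}\le4M$. ∎

### Proof of Lemma 5.4

Pad the input with zeros to length $2T$. Let $p_t$ be the trajectory of (5), and omit the superscript $\eta$. Since $(1-\eta)\psi$ is $(1-\eta)$-Lipschitz and vanishes at zero,
$$Q(p_t)\ge\eta|a_t|^2,\qquad Q(p_t-p_s)\ge\eta|a_t-a_s|^2.\tag{11}$$
By (9), for $\tau\le2T$,
$$\eta\sum_{t\le\tau}|a_t|^2\le\sum_{t\le\tau}\big(Q(p_t)+|y_t|^2\big)\le\tau.\tag{12}$$
Set $w_t=Q(p_t)+|y_t|^2+|a_t|$ for $1\le t\le2T$, and $w_t=0$ otherwise. By (12) and Lemma 5.3, $\sum_tw_t\le10MT$.

**Step 1: a Calderón–Zygmund decomposition.** For a dyadic interval of integers $I=[t_0,t_0+W)$, write $3I=[t_0-W,t_0+2W)$. Call $I$ *heavy* if $\sum_{3I}w_t>\Lambda W$. A heavy interval has $W<10MT/\Lambda\le T/2$.

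The maximal heavy intervals are disjoint, and outside them $|a_t|\le w_t\le\Lambda$. Vitali's lemma, applied to the intervals $3I$, bounds their total length by $90MT/\Lambda$. The dyadic parent of a maximal heavy interval is not heavy, so
$$\sum_{t\in3I}w_t\le2\Lambda W.\tag{13}$$

We need only the intervals that meet $[1,T]$. For these, $3I$ ends before $2T$. If $3I$ contains a nonpositive time, then $I$ ends before $20MT/\Lambda$. By (12), all intervals of this last kind together contribute at most $20MT/\Lambda$ to $\eta\sum|a_t|^2$.

It therefore suffices to prove that each maximal heavy $I$ with $3I\subseteq[1,2T]$ satisfies
$$\eta\sum_{t\in I}(|a_t|-\Lambda^{8n+10})_+^2\le9W.\tag{14}$$
The total is then at most $(20+810)MT/\Lambda$.

**Step 2: a kernel of low rank.** Let $J=(t_0-W,t_0]$. For $s\in J$, the window $[s,s+2W)$ contains $I$ and lies in $3I$. For $s,s'\in J$, define
$$k(s,s')=8W+|x_s-x_{s'}|^2-|x_{s+2W}-x_{s'+2W}|^2.$$
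Write $\Delta_jp=p_{s+j}-p_{s'+j}$, and similarly for the other signals. By (9),
$$k(s,s')=8W+\sum_{j=0}^{2W-1}\big(Q(\Delta_jp)+|\Delta_jy|^2-|\Delta_ju|^2\big).$$
Since $|\Delta_ju|^2\le4$, (11) gives
$$k(s,s')\ge\eta\sum_{j=0}^{2W-1}|a_{s+j}-a_{s'+j}|^2\ge0.\tag{15}$$

Fix $j$, and let $s,s'$ be independent and uniform on $J$. Using $-Q(p)\le|b|^2$, $|b_t|\le|a_t|\le w_t$ and (13), we get
$$\mathbb E\big[Q(\Delta_jp)+|\Delta_jy|^2\big]\le2\,\mathbb Ew_{s+j}-2Q(\mathbb Ep_{s+j})\le4\Lambda+8\Lambda^2.$$
Hence $\mathbb Ek(s,s')\le17\Lambda^2W$.

Expanding the squares shows that every $k(s,\cdot)$ is a linear combination of the following functions of $s'$: the constant function, $|x_{s'}|^2-|x_{s'+2W}|^2$, and the coordinates of $x_{s'}$ and $x_{s'+2W}$. Their span $V$ has dimension $r\le2n+2\le m$.

**Step 3: many windows are alike.** Give $V$ the norm $\|\phi\|_1=\frac1W\sum_{s\in J}|\phi(s)|$. Let $\phi_1,\dots,\phi_r$ be an Auerbach basis, and put $\lambda=\sum_i|\phi_i|$. Then $\lambda$ has mean $r$, and $|\phi(s)|\le\lambda(s)\|\phi\|_1$ for all $\phi\in V$.

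By Markov's inequality, at least half of the points $s\in J$ satisfy both
$$\lambda(s)\le4r\qquad\text{and}\qquad\|k(s,\cdot)\|_1\le68\Lambda^2W.$$
The ball of radius $68\Lambda^2W$ in $V$ is covered by at most $(1+1088r\Lambda^2)^r\le(\Lambda^4/2)^r$ balls of radius $W/(8r)$. So there is a set $E$ of these points, with $|E|\ge W\Lambda^{-4r}$, whose functions $k(s,\cdot)$ lie in one ball. For $s,s'\in E$,
$$k(s,s')\le k(s',s')+\lambda(s')\,\|k(s,\cdot)-k(s',\cdot)\|_1\le9W.\tag{16}$$

Fix $s_0\in E$. For $t\in I$, set
$$\tilde a_t=\frac1{|E|}\sum_{s\in E}a_{t+s-s_0}.$$
Jensen's inequality, (15) and (16) give $\eta\sum_{t\in I}|a_t-\tilde a_t|^2\le9W$. The times in each average are distinct and belong to $3I$, so (13) gives
$$|\tilde a_t|\le2\Lambda W/|E|\le2\Lambda^{8n+9}\le\Lambda^{8n+10}.$$
This proves (14). ∎

### Proof of Lemma 5.5

Apply Lemma 5.4 with $\Lambda=\eta^{-1/\nu}$. Since $\sqrt\eta\,\Lambda^{8n+10}=\Lambda^{-1/2}$,
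$$\sqrt\eta\,\|a^\eta\|\le31\sqrt M\,\eta^{1/(2\nu)}.\tag{17}$$
Next,
$$b^\eta-b^{\eta/2}=(1-\eta)\big(\psi(a^\eta)-\psi(a^{\eta/2})\big)-\eta\cdot\tfrac12\psi(a^{\eta/2}).$$
By convexity, $\|b^\eta-b^{\eta/2}\|^2\le\|a^\eta-a^{\eta/2}\|^2+\frac\eta4\|a^{\eta/2}\|^2$. Apply (4) to the difference of the two runs, and then (17) at $\eta/2$:
$$\|y^\eta-y^{\eta/2}\|\le\tfrac12\sqrt\eta\,\|a^{\eta/2}\|\le22\sqrt M\,\eta^{1/(2\nu)}.$$
Because $\psi$ is a strict contraction, $y^\eta\to y^0$ as $\eta\to0$. Sum the last bound over $\eta,\eta/2,\eta/4,\dots$, using $\sum_{j\ge0}2^{-j/(2\nu)}\le4\nu$. ∎

### Proof of Lemma 5.6

Assume $v\ne0$ and extend its sequences by zero. Let $\mu$ be the probability measure on the unit circle with density proportional to $\sum_i|\hat v^i(\omega)|^2$. If $H_U$ is the transfer function of $G_U$, Parseval's identity gives
$$\|G_Uv-G_{U'}v\|^2\le\|v\|^2\int\|H_U-H_{U'}\|_F^2\,d\mu.$$

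By (4), each entry of $H_U$ is bounded by 1 on the circle. After cancellation, it is a ratio of polynomials of degree at most $n$ with no pole there. Its real and imaginary parts thus have the form $r_1/r_2$, where $r_1,r_2$ are real trigonometric polynomials of degree at most $n$ and $r_2>0$.

The subgraph of such a ratio is $\{(\omega,s):r_1(\omega)-sr_2(\omega)>0\}$. These are positivity sets of a vector space of dimension $4n+2$.

Use the VC bound to cover each of the at most $2m^2$ real components to accuracy $\theta/(4m)$ in $L_2(\mu)$. Choosing one $U$ from each nonempty cell of the product cover gives the required net. ∎

### Proof of Theorem 5.7

Set
$$\eta=\Big(\frac{\varepsilon}{800\,\nu\sqrt M}\Big)^{2\nu},\qquad \rho=\eta^{-3\nu},\qquad K=\lceil2\eta^{-1}\log\eta^{-1}\rceil .$$
Both $\eta^{-1}$ and $K$ are at most $(m/\varepsilon)^{Cn}$.

Replace $f$ by a strict contraction at a cost of $\varepsilon/8$, as at the start of Section 5. Take its balanced frame and put $g_0=(1-\eta)\psi$. For every admissible input,
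$$\|y^\eta-f(u)\|\le\varepsilon/4,\qquad\|a^\eta\|\le\eta^{-1/2},\qquad\|a^\eta\,1_{\{|a^\eta|>\rho\}}\|\le\eta^2.\tag{18}$$
The first bound follows from Lemma 5.5 and the second from (12). For the third, apply Lemma 5.4 with $\Lambda=\eta^{-6}$. Since $\rho\ge2\Lambda^{8n+10}$, the squared left side is at most $3600M\eta^5\le\eta^4$.

Let $\Pi$ be the projection onto the cube $[-\rho,\rho]^{n+d}$. Define $g$ coordinatewise by
$$g_i(a)=\min_\zeta\big\{(g_0)_i(\zeta)+|\Pi a-\zeta|_1\big\},$$
where $\zeta$ ranges over the points of $\eta^3\mathbb Z^{n+d}$ in the cube and $|\cdot|_1$ is the $\ell_1$ norm. Then $0\le g_i-(g_0)_i\circ\Pi\le2m\eta^3$, so $|g-g_0\circ\Pi|\le\eta^2$ everywhere.

Clipping, absolute values and minima are computed exactly by ReLU units. Hence $g$ is a ReLU network with at most
$$Cm(3\rho\eta^{-3})^{n+d}\le(m/\varepsilon)^{Cn^2(n+d)}$$
units.

Run (3). Put $e_0=\|a^\eta\|$ and $e_j=\|(y^{(j)},a^{(j)})-(y^\eta,a^\eta)\|$ for $j\ge1$. By (4) and (18),
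$$e_j\le\|g(a^{(j-1)})-g_0(a^\eta)\|\le\eta^2+(1-\eta)e_{j-1}+\|\Pi a^\eta-a^\eta\|\le(1-\eta)e_{j-1}+2\eta^2.$$
Thus $e_K\le3\eta$, and $\|y^{(K)}-f(u)\|\le3\eta+\varepsilon/4\le\varepsilon$. ∎

### Proof of Theorem 5.8

Keep $\eta,\rho,K$ as above. Round every token of the sample to an $\varepsilon/4$-net $\mathcal U\subset B_d$ with $|\mathcal U|\le(9/\varepsilon)^d$. Summing (2) over time shows that this changes the output of every $f\in\mathcal F$ by at most $\varepsilon/4$. From now on $u$ is the rounded $N$-tuple. The bounds (18) hold for it in the norm averaged over the tuple.

**Step 1: a finite set of nonlinearities.** Fix $f$, with its frame and its map $g_0$. Consider the points of the $N$ damped trajectories for which $|a|\le\rho$. Group them by their token and by the integer $j$ with $2^j\le1+|a|<2^{j+1}$. There are at most $|\mathcal U|(2+\log_2\rho)$ groups. In each group, select a maximal subset whose $a$-coordinates are $\eta^32^j$-separated.

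To count the selected points, give $\mathbb R^m$ the Euclidean norm of $(a,b)$. On the subspace $\{u=0\}$, the form $Q$ has exactly $n$ positive eigenvalues, all at most 1. Let $\pi$ be the orthogonal projection onto the span of the corresponding eigenvectors. Points $p,p'$ in one group differ by an element of this subspace and lie on the graph of $g_0$. Hence
$$\eta|a-a'|^2\le Q(p-p')\le|\pi(p-p')|^2\le2|a-a'|^2.$$
The projections of the selected points are therefore $\eta^{7/2}2^j$-separated, and they lie in an $n$-dimensional ball of radius $6\cdot2^j$. So each group has at most $\eta^{-4n}$ selected points.

Round the frame coordinates of all selected points to the lattice $(\eta^3/m)\mathbb Z^m$. This gives a list of at most $|\mathcal U|(2+\log_2\rho)\eta^{-4n}$ pairs $(\tilde a,\tilde b)\in[-2\rho,2\rho]^m$, each satisfying $|g_0(\tilde a)-\tilde b|\le2\eta^3$.

Now consider all lists of at most this many lattice points in this cube. Whenever some $(1-\eta)$-Lipschitz map vanishing at zero fits a list within $2\eta^3$, fix one such map. The resulting set $\mathcal G$ does not depend on $f$, and
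$$\log|\mathcal G|\le C|\mathcal U|(2+\log_2\rho)\,\eta^{-4n}\,m\log(m\rho\eta^{-3})\le|\mathcal U|\,\eta^{-Cn}.$$

Let $g\in\mathcal G$ correspond to the list of $f$. A trajectory point with $|a|\le\rho$ is within $2\eta^3(1+|a|)$ of a listed $\tilde a$, so $|g(a)-g_0(a)|\le8\eta^3(1+|a|)$. At the other points, $|g(a)-g_0(a)|\le2|a|$. By (18),
$$\|g(a^\eta)-g_0(a^\eta)\|\le16\eta^{5/2}+2\eta^2\le3\eta^2.\tag{19}$$

**Step 2: covering the layers.** For every tuple $v$, fix a net from Lemma 5.6 with $\theta=\eta^2$. Start with $a^{(0)}=0$. Given $a^{(j-1)}$, put $v=(u,g(a^{(j-1)}))$, and choose $(y^{(j)},a^{(j)})$ in the net of $v$ within $\eta^2\|v\|$ of $G_Uv$.

With $e_j$ defined as before, $\|v\|\le2\eta^{-1/2}+e_{j-1}$. By (4) and (19),
$$e_j\le(1-\eta)e_{j-1}+3\eta^2+\eta^2\|v\|\le(1-\eta/2)e_{j-1}+3\eta^{3/2}.$$
Therefore $e_K\le7\sqrt\eta\le\varepsilon/2$. Adding the errors from (18) and from rounding the tokens, $y^{(K)}$ is within $\varepsilon$ of the output of $f$ on the original sample.

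The tuple $y^{(K)}$ is determined by the sample, the element $g\in\mathcal G$, and $K$ successive choices from the nets. Hence
$$\log\mathcal N(\varepsilon)\le|\mathcal U|\,\eta^{-Cn}+CKnm^2\log(m/\eta)\le(9/\varepsilon)^d(m/\varepsilon)^{Cn^2},$$
which is (6).

**Step 3: the PAC bound.** By (6), $\log\mathcal N(\varepsilon)\le(9m/\varepsilon)^\alpha$ with $\alpha=d+Cn^2$. By the Lipschitz assumption on $\ell$, a cover of the outputs gives a cover of the losses in empirical $L_1$.

Take $\varepsilon=9mN^{-1/(\alpha+2)}$. If $\varepsilon\le1$, the first two terms of (8) sum to at most $20mN^{-1/(\alpha+2)}$. If $\varepsilon>1$, this quantity already exceeds the range of the loss. Increasing $C$ gives (7). ∎
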